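\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\tnu}{\tilde\nu}
\newcommand{\trho}{\tilde\rho}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\title{The Mirror Langevin Algorithm Has Infinite R\'enyi Bias\\ Above a Critical Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mirror Langevin Algorithm (MLA) is the Euler discretization of a diffusion that samples from a convex set using the geometry of a barrier. Li et al.\ (2022) proved that its Wasserstein bias vanishes with the step size $h$. We show that in R\'enyi divergence the answer depends on which faces of the domain lie opposite each other. For the log-barrier on a simple polytope, the bias vanishes in all R\'enyi orders if and only if the polytope has the normal fan of a zonotope. For the uniform distribution on a simplex or a generic polytope in $\R^d$, the bias is $O(h^2)$ below the order $1+\frac{1}{2d-2}$, and above this order it is infinite for all small $h$. In $\chi^2$-divergence the iterates first converge and then diverge, with a sharp transition after $\frac{1+o(1)}{(2d-1)(2d-3)h^2}$ steps. Infinite $\chi^2$-bias also occurs under the assumptions of Li et al., and for every self-concordant barrier on a simplex of dimension at least three. Conditioning the noise to lie in a Dikin ellipsoid restores a bias of $O(h^2)$ in all orders.
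\end{abstract}

\section{Introduction}

Consider the task of sampling from a density $\nu\propto e^{-f}$ on a polytope $\X\subset\R^d$. The gradient of a barrier $\phi$ maps $\X$ onto $\R^d$, and in the variable $Y_t=\nabla\phi(X_t)$ one can run the Mirror Langevin Dynamics
\[
dY_t=-\nabla f(X_t)\,dt+\sqrt{2\nabla^2\phi(X_t)}\,dW_t .
\]
Under a Poincar\'e inequality in the Hessian metric, this process converges to $\nu$ exponentially fast in $\chi^2$-divergence \citep{C20}. Its Euler discretization is the Mirror Langevin Algorithm (MLA) of \citet{Z20}, who conjectured that part of its bias survives as the step size tends to zero. \citet{L22} disproved this in Wasserstein distance, under modified self-concordance, and listed an analysis in $\chi^2$-divergence among the remaining problems.

In the Euclidean case the passage to stronger divergences is well understood. For smooth, strongly log-concave targets, the bias of the Unadjusted Langevin Algorithm vanishes in R\'enyi divergence of every fixed order; see \citet{VW19} and \citet{E22}. Less is known for MLA. \citet{J21} gave a bound in KL divergence with a non-vanishing term, and \citet{T26} extended the Wasserstein bound to stochastic gradients. \citet{WWZ26} proved lower bounds on the number of iterations in Wasserstein distances, and studied the moments of the iterates at finite times. Other guarantees concern modified algorithms. These simulate the Brownian motion of the metric exactly \citep{AC21,GV22,C26}, add a Metropolis filter \citep{S24}, or use an exact Gibbs step \citep{CKP26}. We know of no result on whether the bias of MLA itself vanishes in $\chi^2$-divergence.

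Our starting point is a pair of appendices in \citet{L22}. One offers geometric Brownian motion as an analogy for the dynamics, and the other examines the log-barrier of a polytope. The two are closely related: near a facet, the inverse distance to that facet behaves as a geometric Brownian motion. Such a process never changes sign. Its Euler scheme does, with probability roughly $e^{-1/(4h)}$ per step. We ask: \emph{where does the iterate go when this happens, and what does it do to the stationary distribution?}

Here is the heuristic answer for the uniform distribution on a simplex. An iterate at distance $s$ from a facet is thrown across the simplex, into a cusp of length $s$ and width $s^2$ at the opposite vertex. The cusp has volume $s^{2d-1}$ and receives mass about $e^{-1/(4h)}s$. The density ratio there is therefore about $e^{-1/(4h)}s^{2-2d}$. Decreasing $h$ reduces the coefficient of this singularity but does not remove it. On a cube the same jump leads to the parallel facet and does no harm.

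In this paper we turn this picture into upper and lower bounds. We characterize the simple polytopes on which the bias vanishes in all R\'enyi orders. For generic polytopes we find the exact critical order (Theorem~\ref{Thm:Main} and Corollary~\ref{Cor:Main}) and the exact time at which divergence begins (Theorem~\ref{Thm:Time}). We also show that conditioning the noise removes the singularity (Theorem~\ref{Thm:Fix}), whereas choosing another self-concordant barrier does not (Theorem~\ref{Thm:Any}).

\section{Algorithm and Problem Set-Up}

\subsection{Problem set-up}

Let $d\ge2$ and let $\X=\{x\in\R^d:\langle u_i,x\rangle<b_i,\ i=1,\dots,N\}$ be nonempty and bounded, where the inequalities define distinct facets. Write
\[
t_i=\frac{1}{b_i-\langle u_i,x\rangle}
\]
for the inverse slacks. We rescale the inequalities so that $t_i\ge1$ on $\X$; this does not affect the algorithm. Let $t_{(1)}\ge t_{(2)}\ge\cdots$ be the $t_i$ in decreasing order, and let $\Pi_j=t_{(1)}\cdots t_{(j)}$.

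Except in Theorem~\ref{Thm:Any}, $\phi=\sum_i\log t_i$ is the {\bf log-barrier}, so that
\[
y=\nabla\phi(x)=\sum_i t_iu_i,\qquad H=\nabla^2\phi(x)=\sum_i t_i^2u_iu_i^\top .
\]
The map $x\mapsto y$ is a diffeomorphism from $\X$ onto $\R^d$, and we regard $t_i$, $H$ and $g=\nabla f(x)$ as functions of $y$. We write $|v|$ for the Euclidean norm and $|v|_y=|H(y)^{-1/2}v|$ for the local norm in the dual space. The vectors $e_i=t_iH^{-1/2}u_i$ satisfy $\sum_ie_ie_i^\top=I$. Hence
\begin{equation}\label{Eq:Frame}
\Big|\sum_i\alpha_it_iu_i\Big|_y\le|\alpha|\qquad\text{for all }\alpha\in\R^N .
\end{equation}

\subsection{Mirror Langevin Algorithm in the dual space}

With step size $h>0$ and independent $z_n\sim\N(0,I)$, the {\bf Mirror Langevin Algorithm} is
\begin{equation}\label{Eq:MLA}
y_{n+1}=y_n-hg(y_n)+\sqrt{2h}\,H(y_n)^{1/2}z_n,\qquad x_n=(\nabla\phi)^{-1}(y_n).
\end{equation}
Other square roots of $H$ give the same Markov chain. Let $P$ be the transition kernel of $y_n$. We write $\rho_n$ and $\trho_n$ for the laws of $x_n$ and $y_n$, and $\tnu=(\nabla\phi)_\#\nu$. Unless stated otherwise, the algorithm starts from a fixed point $x_0\in\X$.

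\subsection{The normal fan}\label{Sec:Fan}

Suppose that $\X$ is {\em simple}, which means that each vertex lies on exactly $d$ facets. Call $\sigma\subseteq\{1,\dots,N\}$ a {\em cone} if the facets in $\sigma$ have a common point, and identify $\sigma$ with the convex cone generated by the linearly independent vectors $u_i$, $i\in\sigma$. These cones form the {\em normal fan} of $\X$. Each is contained in a cone of size $d$, and their relative interiors partition $\R^d$ \citep[Chapter~7]{Zi95}. Define
\[
D(\sigma)=\max\{|\sigma'|:\text{the relative interior of the cone }\sigma'\text{ meets }\spn\sigma\}.
\]
We call $\sigma$ {\bf expanding} if $D(\sigma)>|\sigma|$. Our results involve two parameters:
\[
k=\min\{|\sigma|:\sigma\text{ is expanding}\},\qquad
\theta=\max_{\sigma\ne\emptyset}\frac{D(\sigma)}{|\sigma|},
\]
with $k=d$ if no cone is expanding. Note that $1\le\theta\le d/k$.

In any polytope, we say that facet $i$ is {\bf opposite a vertex} if $\langle u_i,\cdot\rangle$ has a unique minimizer on $\overline\X$. In a simple polytope this means $D(\{i\})=d$, so that $k=1$ and $\theta=d$. Appendix~\ref{App:Examples} gives examples.

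\subsection{R\'enyi divergence}

For a signed measure $\xi$ on the dual space, let $\|\xi\|_1$ be its total variation norm. For $q>1$ let $\|\xi\|_q=\|d\xi/d\tnu\|_{L^q(\tnu)}$, taken to be infinite if $\xi$ has no density. The {\bf R\'enyi divergence} of order $q$ is unchanged by the mirror map, and equals
\[
\Ren_q(\rho\,\|\,\nu)=\frac1{q-1}\log\int\Big(\frac{d\rho}{d\nu}\Big)^qd\nu=\frac{q}{q-1}\log\|\trho\|_q ,
\qquad \trho=(\nabla\phi)_\#\rho .
\]
It is nondecreasing in $q$ and dominates KL divergence. For $q=2$ it is $\log(1+\chi^2)$.

\section{Main Result: The Critical R\'enyi Order of MLA}

We use two assumptions.
\begin{enumerate}
\item[{\bf(B1)}] The polytope $\X$ is simple and $\phi$ is its log-barrier.
\item[{\bf(B2)}] $f=(\gamma-1)\phi+U$, where $\gamma>0$ and $U$ is $C^\infty$ on a neighborhood of $\overline\X$.
\end{enumerate}
The case $\gamma=1$ includes uniform and truncated Gaussian distributions. On the simplex, $U=0$ gives the symmetric Dirichlet distributions. We do not assume that $f$ is convex.

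For $s\ge1$ define
\[
q_s=1+\frac{\gamma}{(1+\gamma)(s-1)},\qquad\text{with } q_1=\infty .
\]

\begin{theorem}\label{Thm:Main}
Assume {\bf(B1)} and {\bf(B2)}, and fix $q>1$. There are $h_0,C>0$ such that for $0<h\le h_0$, MLA has a unique stationary distribution $\nu_h$ and the following hold.
\begin{enumerate}
\item[(a)] If $q<q_{d/k}$, then $\Ren_q(\rho_n\|\nu)\le Ch^2$ for all $n\ge Ch^{-1}\log(1/h)$, and $\Ren_q(\nu_h\|\nu)\le Ch^2$.
\item[(b)] If $q>q_\theta$, then $\Ren_q(\rho_n\|\nu)\to\infty$ from every initial distribution, and $\Ren_q(\nu_h\|\nu)=\infty$.
\end{enumerate}
\end{theorem}

The two thresholds coincide when $\theta=d/k$. The facts about normal fans in Appendix~\ref{App:Examples} give the following consequence.

\begin{corollary}\label{Cor:Main}
Assume {\bf(B1)} and {\bf(B2)}.
\begin{enumerate}
\item[(a)] We have $\lim_{h\to0}\Ren_q(\nu_h\|\nu)=0$ for every $q\in(1,\infty)$ if and only if $\X$ has the same normal fan as a zonotope.
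\item[(b)] Suppose some facet is opposite a vertex, as is the case when every $d$ of the normals are linearly independent. Let
\[
q^*=1+\frac{\gamma}{(1+\gamma)(d-1)}.
\]
The bias is $O(h^2)$ if $q<q^*$, and it is infinite for all small $h$ if $q>q^*$. In particular, $\chi^2(\nu_h\|\nu)=\infty$ for all small $h$.
\end{enumerate}
\end{corollary}

Above the critical order the algorithm converges before it diverges. To describe the time scale, put
\[
p_s=\Big(1-\frac1q\Big)\big((1+\gamma)s-1\big),\qquad \Lambda(\lambda)=\lambda(\lambda-\gamma).
\]
Then $p_s>0$, and $p_s-\gamma$ has the same sign as $q-q_s$.

\begin{theorem}\label{Thm:Time}
Assume {\bf(B1)} and {\bf(B2)}, and fix $q>1$ and $\tau>0$. There are $c,C>0$ such that the following hold for small $h$.
\begin{enumerate}
\item[(a)] If $4k\Lambda(p_{d/k})\tau<1$, then $\Ren_q(\rho_n\|\nu)\le Ch^2$ for $Ch^{-1}\log(1/h)\le n\le\tau/h^2$.
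\item[(b)] If $4\Lambda(p_\theta)\tau>1$, then $\Ren_q(\rho_n\|\nu)\ge cnh$ for all $n\ge\tau/h^2$.
\end{enumerate}
If some facet is opposite a vertex, the two critical values of $\tau$ agree, and
\begin{equation}\label{Eq:Limit}
\lim_{h\to0}\,h\,\Ren_q\big(\rho_{\lfloor\tau/h^2\rfloor}\,\|\,\nu\big)=\frac q{q-1}\max\Big\{\Lambda(p_d)\tau-\frac14,\ 0\Big\}.
\end{equation}
\end{theorem}

For $\gamma=1$ and $q=2$ we have $4\Lambda(p_d)=(2d-1)(2d-3)$, which gives the transition stated in the abstract. The last two results concern possible repairs.

\begin{theorem}\label{Thm:Fix}
Assume {\bf(B1)} and {\bf(B2)}, and fix $q>1$ and $\eta\in(0,1)$. Run~\eqref{Eq:MLA} with each $z_n$ conditioned on $\sqrt{2h}\,|z_n|\le\eta$. There is $C>0$ such that, for small $h$, the iterates satisfy $\Ren_q(\rho_n\|\nu)\le Ch^2$ for all $n\ge Ch^{-1}\log(1/h)$. The same bound holds for the stationary distribution.
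\end{theorem}

\begin{theorem}\label{Thm:Any}
Let $\X$ be a polytope, not necessarily simple, in which every facet is opposite a vertex. Let $\nu$ be uniform, and let $\phi$ be any self-concordant barrier for $\X$. For every $h>0$, every $q>\frac d{d-1}$ and every initial distribution, MLA satisfies $\Ren_q(\rho_n\|\nu)\to\infty$. In particular, any stationary distribution has infinite divergence of order $q$.
\end{theorem}

\subsection{Discussion of result}

Infinite $\chi^2$-bias occurs within the setting of \citet{L22}. Take a simplex and $U=0$. Then $g(y)=(\gamma-1)y$, so their relative smoothness and strong convexity constants both equal $\gamma-1$. By Lemma~\ref{Lem:Drift} below, the square root $(t_1u_1,\dots,t_Nu_N)$ of $H$ is Lipschitz in $y$, and by the inequality of \citet{AY81} so is $H^{1/2}$. Thus modified self-concordance holds with a parameter $\alpha$ that does not depend on $\gamma$. For $\gamma>1+\alpha$, their theorem gives Wasserstein bias $O(\sqrt h)$. The diffusion also converges exponentially fast in $\chi^2$, by the Brascamp--Lieb inequality. Nevertheless $\chi^2(\nu_h\|\nu)=\infty$ for all small $h$. So their assumptions imply no $\chi^2$ bound that holds for all large $n$.

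On the positive side, Theorem~\ref{Thm:Time}(a) shows that for every order $q$, MLA reaches $\Ren_q\le\eps$ in $O(\eps^{-1/2}\log(1/\eps))$ steps, provided it is stopped in time. This covers uniform and Gaussian targets on simple polytopes, which relative strong convexity excludes. The constants depend on $\X$, $f$, $q$ and $x_0$, and we do not track their dependence on the dimension. The critical order in Corollary~\ref{Cor:Main}(b) and the limit~\eqref{Eq:Limit} depend on the polytope only through $d$.

It is classical that random multiplicative recursions have power-law tails \citep{K73}, and this has been used to study stochastic gradient descent \citep{G21,HoM21}. The tail index alone does not explain our results. Here $\tnu$ already has a power-law tail, and the discretization nearly preserves its index. The divergence comes from moving this tail into directions where $\tnu$ decays faster. Rare events are also known to make Euler schemes diverge when the coefficients grow superlinearly \citep{HJK11}. In our setting the coefficients are globally Lipschitz and the chain is geometrically ergodic.

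Truncation of Gaussian increments, as in Theorem~\ref{Thm:Fix}, is a standard device in the numerical analysis of SDEs \citep{MRT02}. It changes each step with probability $e^{-\Omega(1/h)}$. The singularity is thus negligible in total variation, and matters when a bound on moments of the density ratio is required.

\section{Proof of main result}

We split the steps of MLA into short and long ones. Section~\ref{Sec:Steps} shows that short steps nearly preserve $\tnu$, and limits the effect of a long step. Section~\ref{Sec:Moments} compares the $t_i$ with geometric Brownian motions. The lemmas in these two sections are proved in Appendix~\ref{App:Proofs}. Sections~\ref{Sec:Upper} and~\ref{Sec:Lower} contain the upper and lower bounds.

We assume {\bf(B1)} and {\bf(B2)} everywhere except in Section~\ref{Sec:Any}, and all statements are for sufficiently small $h$. Constants $c,C>0$, and those implicit in $\asymp$, may depend on the fixed parameters but not on $h$, $n$ or $y$. Kernels act on functions from the left and on measures from the right.

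\subsection{Short steps and long steps}\label{Sec:Steps}

Fix $\eta\in(0,1)$. A step is {\bf short} if $\sqrt{2h}\,|z|\le\eta$, and {\bf long} otherwise. A long step has probability $\omega_h\le e^{-c/h}$. Let $Q$ be the Markov kernel of a step conditioned to be short, and write
\[
P=(1-\omega_h)Q+J .
\]

Every $y\in\R^d$ has a unique expansion $y=\sum_i\kappa_i(y)u_i$ with nonnegative coefficients supported on a cone. The functions $\kappa_i$ are continuous and piecewise linear, hence Lipschitz.

\begin{lemma}\label{Lem:Geom}
There is $K_0\ge1$ such that $\{i:t_i(y)>K_0\}$ is a cone for every $y$. Moreover:
\begin{enumerate}
\item[(a)] $|t_i-\kappa_i|\le C$, $\ H\succeq cI$, $\ \det H\asymp\Pi_d^2$, and the density of $\tnu$ is $\asymp\Pi_d^{-1-\gamma}$.
\item[(b)] If a step with noise $z$ leads from $y$ to $y'$, then $t_{(j)}(y')\le C(1+|z|)\,t_{(j)}(y)$ for $1\le j\le k$.
\end{enumerate}
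\end{lemma}

Part (b) is where the normal fan enters the upper bound. To describe short steps, we use local coordinates $y=\bar y+\bar H^{1/2}w$ around a point $\bar y$, where $\bar H=H(\bar y)$. Set
\[
\hat t_i(w)=\frac{t_i(y)}{t_i(\bar y)},\quad
\hat H(w)=\bar H^{-1/2}H(y)\bar H^{-1/2},\quad
\hat g(w)=\bar H^{-1/2}g(y),\quad
\hat\nu(w)=\frac{\tnu(y)}{\tnu(\bar y)} .
\]

\begin{lemma}\label{Lem:Local}
For $|w|<1$ we have $1-|w|\le\hat t_i(w)\le(1-|w|)^{-1}$. For each $r<1$, the functions $\hat t_i,\hat H,\hat H^{-1},\hat g,\hat\nu$ and each of their derivatives are bounded on $\{|w|\le r\}$, uniformly in $\bar y$.
\end{lemma}

In particular $|g(y)|_y\le C$. So a short step has local length at most $\eta+Ch$, and changes each $t_i$ by a bounded factor.

\begin{lemma}\label{Lem:Consistent}
$\|\tnu Q-\tnu\|_\infty\le Ch^2$.
\end{lemma}

It follows that $\xi\mapsto\xi Q$ has norm at most $1+Ch^2$ for $\|\cdot\|_\infty$. It is a contraction for $\|\cdot\|_1$, so interpolation gives
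\begin{equation}\label{Eq:Qnorm}
\|\xi Q\|_q\le(1+Ch^2)\|\xi\|_q,\qquad1\le q\le\infty .
\end{equation}

\subsection{Moments and ergodicity}\label{Sec:Moments}

Given exponents $\lambda_i>0$ and a set of indices $S$, let $M_S=\prod_{i\in S}t_i^{\lambda_i}$ and $\Lambda_S=\sum_{i\in S}\Lambda(\lambda_i)$. If the $t_i$ were independent geometric Brownian motions with $d\log t_i=-\gamma\,dt+\sqrt2\,dW_i$, then $\E M_S$ would grow at rate $\Lambda_S$.

\begin{lemma}\label{Lem:Drift}
Each $t_i$ is a Lipschitz function of $y$. For any fixed exponents and any $\eps>0$,
\[
|QM_S-(1+h\Lambda_S)M_S|\le\eps hM_S+Ch\sum_{i\in S}M_{S\setminus\{i\}} .
\]
\end{lemma}

\begin{lemma}\label{Lem:Lyap}
Let $\mathcal S$ be a nonempty family of index sets that is closed under taking subsets, and let $\eps>0$. There is a function $W\asymp\max_{S\in\mathcal S}M_S$, independent of $h$, such that
\[
QW\le\Big(1+h\max_{S\in\mathcal S}\Lambda_S+\eps h\Big)W .
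\]
If all $\lambda_i<\gamma$, then we also have $QW\le(1-ch)W+Ch$.

If all $\lambda_i=\lambda$ and $\mathcal S=\{S:|S|\le j\}$, then $W\asymp\Pi_j^\lambda$. In this case, if $j\le k$, the same statements hold with $P$ in place of $Q$.
\end{lemma}

Let $V=t_{(1)}^{\gamma/2}$. By Lemma~\ref{Lem:Lyap} with $j=1$, we have $P^nV\le CV$ and $Q^nV\le CV$ for all $n$. Also $\tnu(V)<\infty$, because near any boundary point the slacks that vanish there are part of an affine coordinate system.

\begin{lemma}\label{Lem:Ergodic}
Every signed measure $\xi$ of total mass zero satisfies
\[
\max\{\|\xi P^n\|_1,\|\xi Q^n\|_1\}\le Ce^{-cnh}\,|\xi|(V).
\]
Each of $P$ and $Q$ has a unique stationary distribution, to which the chain converges in total variation.
\end{lemma}

\subsection{Upper bounds}\label{Sec:Upper}

We first prove bounds that lose a power of $h$, and then show that this loss is harmless.

\begin{proposition}\label{Prop:Crude}
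Let $q>1$, $p=p_{d/k}$ and $\eps>0$. For all $n\ge1$:
\begin{enumerate}
\item[(a)] $\|\delta_{y_0}Q^n\|_q\le h^{-C}$.
\item[(b)] If $p<\gamma$, then $\|\trho_n\|_q\le h^{-C}$.
\item[(c)] If $p\ge\gamma$, then $\|\trho_n\|_q\le h^{-C}\big(1+\exp\big((k\Lambda(p)+\eps)nh-\frac{\eta^2}{4h}\big)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y'$ be reached from $y$ with noise $z$. By Lemma~\ref{Lem:Geom}(a), the density of $\delta_yP$ with respect to $\tnu$ at $y'$ is at most
\begin{equation}\label{Eq:Density}
Ch^{-d/2}\,\Pi_d(y)^{-1}\,\Pi_d(y')^{1+\gamma}\,e^{-|z|^2/2}.
\end{equation}
For a short step this is at most $Ch^{-d/2}\Pi_d(y)^\gamma$. Hence $\|\delta_yQ\|_q\le h^{-C}\Pi_d(y)^{p_1}$, where $p_1=(1-1/q)\gamma<\gamma$. Integrate this bound against $\delta_{y_0}Q^{n-1}$. Minkowski's inequality and Lemma~\ref{Lem:Lyap} with $j=d$ give (a).

For an arbitrary step, $\Pi_d(y)\ge\Pi_k(y)$, and Lemma~\ref{Lem:Geom}(b) gives
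\[
\Pi_d(y')\le\Pi_k(y')^{d/k}\le C(1+|z|)^d\,\Pi_k(y)^{d/k}.
\]
Raise~\eqref{Eq:Density} to the power $q-1$ and integrate against the law of $z$, first over all $z$ and then over $|z|^2>\eta^2/(2h)$. We obtain
\[
\|\delta_yP\|_q\le h^{-C}\Pi_k(y)^p,\qquad
\|\delta_yJ\|_q\le h^{-C}e^{-\eta^2/(4h)}\Pi_k(y)^p .
\]
The first bound and Lemma~\ref{Lem:Lyap} with $j=k$ give (b).

For (c), decompose according to the last long step:
\[
\trho_n\le\delta_{y_0}Q^n+\sum_{j=0}^{n-1}\trho_jJQ^{n-1-j}.
\]
Lemma~\ref{Lem:Lyap} gives $\trho_j(\Pi_k^p)\le Ce^{(k\Lambda(p)+\eps/3)jh}$. By~\eqref{Eq:Qnorm}, the final short steps contribute a factor of at most $e^{Cnh^2}\le e^{\eps nh/3}$. The number of terms is $n\le Ch^{-1}e^{\eps nh/3}$. Together with (a), this proves (c).
\end{proof}

\begin{proposition}\label{Prop:Upgrade}
Fix $1<q<q'<\infty$ and $B>0$. Let $\mu_n$ be either $\delta_{y_0}P^n$ or $\delta_{y_0}Q^n$. There is $C$ such that if $n\ge Ch^{-1}\log(1/h)$ and $\|\mu_n\|_{q'}\le h^{-B}$, then $\|\mu_n\|_q\le1+Ch^2$.
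\end{proposition}

\begin{proof}
Let $\ell=\lceil Ah^{-1}\log(1/h)\rceil$, with $A$ to be chosen, and let $\pi=\tnu Q^\ell$. By Lemma~\ref{Lem:Consistent}, $\frac12\le d\pi/d\tnu\le2$ for small $h$. Put $\xi=\tnu Q-\tnu$. For $j<\ell$, Lemmas~\ref{Lem:Consistent} and~\ref{Lem:Ergodic} give
\[
\|\xi Q^j\|_\infty\le Ch^2,\qquad\|\xi Q^j\|_1\le Ch^2e^{-cjh}.
\]
Therefore $\|\pi-\tnu\|_2\le\sum_{j<\ell}Ch^2e^{-cjh/2}\le Ch$. On $[\frac12,2]$ we have $r^q\le1+q(r-1)+C(r-1)^2$, so $\|\pi\|_q\le1+Ch^2$.

For $n\ge\ell$, replace the last $\ell$ steps by steps of $Q$ and apply Lemma~\ref{Lem:Ergodic}:
\[
\|\mu_n-\pi\|_1\le2\ell\omega_h+\|(\mu_{n-\ell}-\tnu)Q^\ell\|_1\le Ch^{cA},
\]
with $c$ independent of $A$. We also have $\|\mu_n-\pi\|_{q'}\le h^{-B}+2$. If $A$ is large enough, interpolation between these two bounds gives $\|\mu_n-\pi\|_q\le h^2$.
\end{proof}

\subsection{Lower bound}\label{Sec:Lower}

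For the lower bound, the chain approaches a face by short steps and then takes a single long step.

\begin{proposition}\label{Prop:Lower}
Let $\sigma$ be a cone of size $a\ge1$, and suppose $p=p_{D(\sigma)/a}>\gamma$. Fix $\eps>0$ and a ball in $\R^d$. There are $T_0,h_0>0$ such that for $h\le h_0$, $nh\ge T_0$, and every probability measure $\mu$ on that ball,
\[
\log\|\mu P^{n+1}\|_q\ge(a\Lambda(p)-\eps)\,nh-\frac{a+\eps}{4h}.
\]
\end{proposition}

\begin{proof}
Write $T=nh$, $\Lambda=\Lambda(p)>0$ and $v=2p-\gamma$. We may assume $\eps<\min\{p-\gamma,v/4\}$. It suffices to prove the bound with $O(\eps)$ in place of $\eps$, where the implied constant does not depend on $\eps$. Fix $\eps_1>0$ with $4\eps_1<\min\{\eps^2/4,\gamma\eps,\Lambda\}$. Let $Y_n$ be the chain with kernel $Q$ and initial law $\mu$, and take $\lambda_i=p$ for $i\in\sigma$.

\paragraph{Growth of a moment.}
Apply Lemma~\ref{Lem:Lyap} to the proper subsets of $\sigma$, and Lemma~\ref{Lem:Drift} to $\sigma$ itself:
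\[
QW\le\big(1+h((a-1)\Lambda+\eps_1)\big)W,\qquad
QM_\sigma\ge\big(1+h(a\Lambda-\eps_1)\big)M_\sigma-ChW .
\]
Choose $K$ with $K(\Lambda-2\eps_1)\ge C$, and put $\Psi=M_\sigma-KW$. Then $Q\Psi\ge(1+h(a\Lambda-\eps_1))\Psi$. Since $Q\Psi_+\ge(Q\Psi)_+$, the positive part $\Psi_+$ satisfies the same inequality.

The open set $\{\Psi>1\}$ is nonempty. Indeed, at $y=r\sum_{i\in\sigma}u_i$ with $r$ large, we have $M_\sigma\asymp r^{ap}$ and $W\asymp r^{(a-1)p}$. By Lemmas~\ref{Lem:Consistent} and~\ref{Lem:Ergodic},
\[
\mu Q^\ell(\Psi>1)\ge(1-Ch^2)^\ell\,\tnu(\Psi>1)-Ce^{-c\ell h}.
\]
The right side is bounded below by a positive constant when $\ell=\lceil T_1/h\rceil$, for a large constant $T_1$ and small $h$. Hence for large $T$,
\begin{equation}\label{Eq:MomentLower}
\E M_\sigma(Y_n)\ge\E\Psi_+(Y_n)\ge ce^{(a\Lambda-2\eps_1)T}.
\end{equation}

\paragraph{Location of the mass.}
We use the exponential tilting argument familiar from Cram\'er's theorem. Let
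\[
E=\{y:\ |\log t_i-vT|\le\eps T\text{ for }i\in\sigma,\ \ \log t_j\le\eps T\text{ for }j\notin\sigma\}.
\]
We have $\Lambda(p\pm\eps/2)=\Lambda\pm\eps v/2+\eps^2/4$ and $\Lambda(\gamma)=0$. So for $i\in\sigma$ and $j\notin\sigma$, Lemma~\ref{Lem:Lyap} gives the following bounds, with all functions evaluated at $Y_n$:
\begin{align*}
\E[M_\sigma;\ \pm(\log t_i-vT)>\eps T]
&\le e^{(\mp\eps v-\eps^2)T/2}\,\E[M_\sigma t_i^{\pm\eps/2}]
\le Ce^{(a\Lambda+\eps_1-\eps^2/4)T},\\
\E[M_\sigma;\ \log t_j>\eps T]
&\le e^{-\gamma\eps T}\,\E[M_\sigma t_j^\gamma]
\le Ce^{(a\Lambda+\eps_1-\gamma\eps)T}.
\end{align*}
For large $T$, the sum of these terms is less than half the right side of~\eqref{Eq:MomentLower}. On $E$ we have $M_\sigma\le e^{ap(v+\eps)T}$. Also $P^n\ge(1-\omega_h)^nQ^n\ge e^{-\eps T}Q^n$. Thus
\begin{equation}\label{Eq:MassE}
\mu P^n(E)\ge c\,e^{(a\Lambda-apv-O(\eps))T}.
\end{equation}

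\paragraph{The long step.}
Choose $u\in\spn\sigma$ in the relative interior of a cone $\sigma'$ of size $D(\sigma)$. Choose $r_0>0$ so that the coordinates $\kappa_j$, $j\in\sigma'$, are bounded away from zero within distance $r_0$ of $u$. Let $R=e^{(v-2\eps)T}$ and
\[
B=\{w_1+w_2:\ w_1\in\spn\sigma,\ |w_1-Ru|\le r_0R,\ \ w_2\perp\spn\sigma,\ |w_2|\le h\}.
\]
For $y\in E$, the mean of the next iterate is
\[
y-hg(y)=(1-h(\gamma-1))\sum_{i\in\sigma}t_iu_i+w(y),\qquad|w(y)|\le C_1e^{\eps T}.
\]
By~\eqref{Eq:Frame} and $H\succeq cI$, every $y'\in w(y)+B$ satisfies
\[
|y'-y+hg(y)|_y\le\sqrt a+Ch+Ce^{-\eps T}\le\sqrt{a+\eps}.
\]
The volume of $B$ is $cR^ah^{d-a}$, and $\det H(y)^{1/2}\le Ce^{(av+O(\eps))T}$. Integrating the Gaussian density gives
\begin{equation}\label{Eq:Jump}
P(y,w(y)+B)\ge ch^d\exp\Big(-O(\eps)T-\frac{a+\eps}{4h}\Big).
\end{equation}

Let $F$ be the set of points within distance $C_1e^{\eps T}$ of $B$, so that $F$ contains all the sets $w(y)+B$. Since $e^{\eps T}/R\to0$, for large $T$ the volume of $F$ is at most $CR^ae^{d\eps T}$, and on $F$ we have $t_j\ge cR$ for all $j\in\sigma'$. By Lemma~\ref{Lem:Geom}(a) and the definition of $p$,
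\[
\tnu(F)^{1-1/q}\le C\big(R^{a-(1+\gamma)D(\sigma)}e^{d\eps T}\big)^{1-1/q}\le Ce^{(-apv+O(\eps))T}.
\]
H\"older's inequality gives $\|\mu P^{n+1}\|_q\ge\mu P^{n+1}(F)/\tnu(F)^{1-1/q}$. Insert~\eqref{Eq:MassE} and~\eqref{Eq:Jump}. The terms $apvT$ cancel, and the prefactor $ch^d$ is at least $e^{-\eps/h}$ for small $h$. This proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{Thm:Main}, \ref{Thm:Time} and~\ref{Thm:Fix}: Bias and time of divergence}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Lemma~\ref{Lem:Ergodic} provides $\nu_h$. For (a), choose $q'\in(q,q_{d/k})$. Apply Proposition~\ref{Prop:Crude}(b) at order $q'$, and then Proposition~\ref{Prop:Upgrade}. Since $\rho_n\to\nu_h$ in total variation, the bound passes to $\nu_h$ by Fatou's lemma.

For (b), apply Proposition~\ref{Prop:Lower} to the unit ball and a cone attaining $\theta$, with $\eps<\Lambda(p_\theta)$. The transition density is positive. So for any initial distribution, $\trho_1$ dominates a positive multiple of a probability measure on the unit ball. Hence $\|\trho_n\|_q\to\infty$. Taking $\rho_0=\nu_h$ shows that $\Ren_q(\nu_h\|\nu)=\infty$.
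\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Time}]
For (a), we may assume $q\ge q_{d/k}$, by Theorem~\ref{Thm:Main}. Choose $q'>q$, $\eta<1$ and $\eps>0$ with $(k\Lambda(p')+\eps)\tau<\eta^2/4$, where $p'$ is $p_{d/k}$ computed at order $q'$. Proposition~\ref{Prop:Crude}(c) gives $\|\trho_n\|_{q'}\le h^{-C}$ for $1\le n\le\tau/h^2$, so Proposition~\ref{Prop:Upgrade} applies.

Part (b) follows from Proposition~\ref{Prop:Lower} for a cone attaining $\theta$, because $1/h\le nh/\tau$.

If facet $i$ is opposite a vertex, then $k=1$ and $\theta=d$. Apply Proposition~\ref{Prop:Crude}(c), and Proposition~\ref{Prop:Lower} with $\sigma=\{i\}$. Let $h\to0$, and then let $\eps\to0$ and $\eta\to1$. Since $\Ren_q\ge0$, this gives~\eqref{Eq:Limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Fix}]
The modified algorithm has kernel $Q$. Apply Proposition~\ref{Prop:Crude}(a) at order $q+1$, and then Proposition~\ref{Prop:Upgrade}. The bound passes to the stationary distribution as above.
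\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Any}: General barriers}\label{Sec:Any}

\begin{proof}
Here $y=\nabla\phi(x)$ and $H=\nabla^2\phi(x)$ refer to the given barrier, and constants may depend on $h$. A self-concordant barrier with parameter $\vartheta$ has the following properties for $x,x'\in\X$ \citep[Sections~4.1 and~4.2]{N04}:
\begin{enumerate}
\item[(i)] If $w^\top Hw<1$, then $x+w\in\X$.
\item[(ii)] $y^\top H^{-1}y\le\vartheta$ and $\langle y,x'-x\rangle\le\vartheta$.
\item[(iii)] If $\langle y,x'-x\rangle\ge0$, then $|H^{1/2}(x'-x)|\le\vartheta+2\sqrt\vartheta$.
\end{enumerate}
By (i), the vectors $e_i=t_iH^{-1/2}u_i$ have norm at most $1$, and $H\succeq cI$. If $|w|\le c/t_{(1)}$, then both points $x\pm w$ lie in $\X$, and (iii) applies to one of them. Thus $H\preceq Ct_{(1)}^2I$, and (ii) gives $|y|\le Ct_{(1)}$.

Let $v_i$ be the vertex opposite facet $i$. For a small $r>0$, the cone
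\[
\mathcal C_i=\{y:\ \langle y,v_i-x'\rangle\ge r|y|\,|v_i-x'|\ \text{ for all }x'\in\X\}
\]
contains $-u_i$ in its interior. By (ii), if $y=\nabla\phi(x)\in\mathcal C_i$, then $|x-v_i|\le C/|y|$. Hence the function $\psi(y)=|y|\,\mathbf 1\{y\in\bigcup_i\mathcal C_i\}$ satisfies $\tnu(\psi>R)\le CR^{-d}$. Since $\frac q{q-1}<d$, it belongs to $L^{q/(q-1)}(\tnu)$.

Given $y$, choose $i$ with $t_i=t_{(1)}$. For a fixed $K$, the event $|z+Ke_i/\sqrt{2h}|\le1$ has probability bounded below uniformly in $y$. On this event the next iterate is $t_i(-Ku_i+O(1))$, where the $O(1)$ bound does not depend on $K$. For large $K$, this point lies in $\mathcal C_i$ and has norm at least $|y|$. Therefore $P\psi(y)\ge c|y|$, and H\"older's inequality gives
\[
\E|y_n|\le C\,\E\psi(y_{n+1})\le C\|\trho_{n+1}\|_q .
\]

Since $g=0$, Jensen's inequality shows that $\E|y_n|\in[0,\infty]$ is nondecreasing. If it were bounded, $y_n$ would be an $L^1$-bounded martingale and would converge almost surely. This is impossible, because its increments are conditionally Gaussian with covariance at least $cI$. Thus $\E|y_n|\to\infty$, and the theorem follows.
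\end{proof}

\section{Discussion}

Several questions remain. When $\theta<d/k$, Theorem~\ref{Thm:Main} only confines the critical order to the interval $[q_{d/k},q_\theta]$. Paths with several long steps may matter in this case, and it would be interesting to have a formula for all simple polytopes. We have also not determined the stationary bias at the critical order itself.

Our upper bounds use simplicity, which makes the inverse slacks asymptotically independent. It would be interesting to know whether the zonotope criterion holds without it, and what replaces the criterion for general convex bodies.

Finally, a version of Theorem~\ref{Thm:Fix} with polynomial dependence on the dimension would allow the conditioned algorithm to provide R\'enyi warm starts for Metropolis-adjusted samplers.

\appendix

\section{Proofs of Lemmas}\label{App:Proofs}

We use the generator of the diffusion, $L\psi=\Tr(H\nabla_y^2\psi)-\langle g,\nabla_y\psi\rangle$. Since $\nabla_x=H\nabla_y$, it can be written as
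\begin{equation}\label{Eq:Gen}
L\psi=\operatorname{div}_x(\nabla_y\psi)-\langle\nabla f,\nabla_y\psi\rangle=e^f\operatorname{div}_x(e^{-f}\nabla_y\psi).
\end{equation}
We also use $\nabla_y\log t_i=t_iH^{-1}u_i$.

\subsection{Proof of Lemma~\ref{Lem:Geom}: Slacks and the normal fan}

\begin{proof}
If a set of facets has no common point, then the largest of their slacks has a positive minimum on the compact set $\overline\X$. This gives $K_0$.

(a) The point $y$ is within distance $C$ of $\sum_{t_i>K_0}t_iu_i$, whose $i$th fan coordinate is $t_i\mathbf 1\{t_i>K_0\}$. Since $\kappa_i$ is Lipschitz, $|t_i-\kappa_i|\le C$. Next, $H\succeq\sum_iu_iu_i^\top\succ0$. By the Cauchy--Binet formula,
\[
\det H=\sum_{|S|=d}\det(u_i:i\in S)^2\prod_{i\in S}t_i^2 .
\]
Each term is at most $C\Pi_d^2$. A cone of size $d$ containing $\{i:t_i>K_0\}$ contributes at least $c\Pi_d^2$. Finally $\tnu(y)=\nu(x)/\det H$, and $\nu(x)\asymp\Pi_d^{1-\gamma}$ because $t_{(d+1)}\le K_0$.

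(b) Since $H^{1/2}z=\sum_i\langle e_i,z\rangle t_iu_i$, we have
\[
y'=\sum_i\big(1-h(\gamma-1)+\sqrt{2h}\,\langle e_i,z\rangle\big)t_iu_i-h\nabla U(x).
\]
Among the indices of the $j-1$ largest $t_i(y)$, let $\sigma$ consist of those with $t_i(y)>K_0$. This is a cone with $|\sigma|<k$, so it is not expanding. Thus every point of $\spn\sigma$ has at most $j-1$ nonzero fan coordinates.

Every $i\notin\sigma$ has $t_i(y)\le K_0t_{(j)}(y)$. So $y'$ is within distance $C(1+|z|)t_{(j)}(y)$ of $\spn\sigma$. It follows that the $j$th largest of the $\kappa_i(y')$ is at most $C(1+|z|)t_{(j)}(y)$. Now apply (a).
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Local}: Regularity in local coordinates}

\begin{proof}
The first claim is the usual self-concordance estimate. Let $v=\bar H^{1/2}w$ and $\ell(s)=|v|_{\bar y+sv}$. Along this segment $|\frac d{ds}\log t_i|\le\ell$, because $|e_i|\le1$. Hence $-2\ell H\preceq\frac d{ds}H\preceq2\ell H$, which gives $|\ell'|\le\ell^2$ and $\ell(s)\le|w|/(1-s|w|)$. Integrating yields $|\log\hat t_i|\le-\log(1-|w|)$.

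With $\bar e_i=e_i(\bar y)$, we have
\[
\hat H=\sum_i\hat t_i^{\,2}\,\bar e_i\bar e_i^\top,\qquad
\nabla_w\hat t_i=\hat t_i^{\,2}\hat H^{-1}\bar e_i,\qquad
\frac{\partial x}{\partial w}=\bar H^{-1/2}\hat H^{-1}.
\]
On $\{|w|\le r\}$ the matrices $\hat H^{\pm1}$ are bounded, as are $\bar e_i$ and $\bar H^{-1/2}$. By induction on the order, all derivatives of $\hat t_i$, $\hat H^{\pm1}$ and $x$ are bounded uniformly in $\bar y$. The remaining claims follow from
\[
\hat g=(\gamma-1)\sum_i\hat t_i\bar e_i+\bar H^{-1/2}\nabla U(x),\qquad
\hat\nu=\frac{e^{U(\bar x)-U(x)}}{\det\hat H}\prod_i\hat t_i^{\,1-\gamma},
\]
where $\bar x=(\nabla\phi)^{-1}(\bar y)$.
\end{proof}

We record a consequence for the next two proofs. In the local coordinates at its starting point, a step of $Q$ is $w=-h\hat g(0)+\sqrt{2h}\,z$, with $z$ conditioned. It satisfies $|w|\le r:=(1+\eta)/2$, and
\[
\E w=-h\hat g(0),\qquad\E ww^\top=2hI+O(h^2),\qquad\E|w|^3=O(h^{3/2}).
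\]
So if the second and third $w$-derivatives of $\psi$ are bounded by $A$ on $\{|w|\le r\}$, Taylor's theorem gives
\begin{equation}\label{Eq:Taylor}
Q\psi(\bar y)=\psi(\bar y)+hL\psi(\bar y)+O(Ah^{3/2}).
\end{equation}

\subsection{Proof of Lemma~\ref{Lem:Consistent}: Approximate stationarity}

\begin{proof}
In local coordinates at $\bar y$, the value of $(1-\omega_h)\,d(\tnu Q)/d\tnu$ at $\bar y$ is
\[
\int\frac{\hat\nu(w)}{(4\pi h)^{d/2}\det\hat H(w)^{1/2}}
\exp\Big(-\frac{|\hat H(w)^{-1/2}(w-h\hat g(w))|^2}{4h}\Big)\,dw .
\]
The integral is over the points from which $\bar y$ is reached by a short step. Applying Lemma~\ref{Lem:Local} at such a point shows that $\hat t_i\asymp1$ there. So the integrand is at most $Ch^{-d/2}e^{-c|w|^2/h}$, and the region $|w|>\eta/4$ contributes $O(e^{-c/h})$. By the same lemma, the whole ball $|w|\le\eta/4$ lies in the domain of integration.

On this ball substitute $w=sv$ with $s=\sqrt h$. The integrand becomes
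\[
F(s,v)=\frac{\hat\nu(sv)}{(4\pi)^{d/2}\det\hat H(sv)^{1/2}}
\exp\Big(-\frac14\big|\hat H(sv)^{-1/2}(v-s\hat g(sv))\big|^2\Big).
\]
For $|s|\le1$ and $|sv|\le\eta/4$, the derivatives of $F$ in $s$ up to order four are bounded by $Ce^{-c|v|^2}$, uniformly in $\bar y$. Since $F(-s,-v)=F(s,v)$, the Taylor coefficients of $s$ and $s^3$ are odd in $v$ and integrate to zero. Also $F(0,\cdot)$ is a probability density. Therefore
\[
\frac{d(\tnu Q)}{d\tnu}(\bar y)=1+h\,a(\bar y)+O(h^2)
\]
uniformly in $\bar y$, where $a(\bar y)=\frac12\int_{\R^d}\partial_s^2F(0,v)\,dv$ is bounded, continuous and independent of $h$.

It remains to show that $a=0$. Let $\psi\in C_c^\infty(\R^d)$. By Lemma~\ref{Lem:Local}, the local ball $\{|w|\le r\}$ meets the support of $\psi$ only for $\bar y$ in a compact set. So~\eqref{Eq:Taylor} holds with one constant $A$ for all $\bar y$. Using~\eqref{Eq:Gen},
\[
\int a\psi\,d\tnu=\lim_{h\to0}\int\frac{Q\psi-\psi}{h}\,d\tnu=\int L\psi\,d\tnu=0 .\qedhere
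\]
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Drift}: Comparison with geometric Brownian motion}

\begin{proof}
The $N\times N$ matrix $G_{ij}=\langle e_i,e_j\rangle$ is an orthogonal projection. We claim that
\begin{equation}\label{Eq:G}
G_{ij}=\delta_{ij}+O(1/t_i).
\end{equation}
This is trivial if $t_i\le K_0$. Otherwise, take a cone $\sigma$ of size $d$ containing $\{j:t_j>K_0\}$, and take $v$ with $\langle u_j,v\rangle=\delta_{ij}$ for $j\in\sigma$. By Cauchy--Schwarz,
\[
G_{ii}\ge\frac{t_i^2\langle u_i,v\rangle^2}{v^\top Hv}\ge\frac{t_i^2}{t_i^2+C}.
\]
Since $\sum_{j\ne i}G_{ij}^2=G_{ii}(1-G_{ii})$, the claim follows.

For every $j$ we now have $\langle u_j,\nabla_y\log t_i\rangle=G_{ij}/t_j=O(1/t_i)$. The $u_j$ span $\R^d$, so $|\nabla_y\log t_i|\le C/t_i$. Thus $t_i$ is Lipschitz.

The derivative of $H$ in the primal direction $v$ is $2\sum_jt_j^3\langle u_j,v\rangle u_ju_j^\top$. So~\eqref{Eq:Gen} and~\eqref{Eq:G} give
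\begin{align*}
L\log t_i&=G_{ii}-2\sum_jG_{ij}G_{jj}-(\gamma-1)\sum_jG_{ij}-\langle\nabla U,\nabla_y\log t_i\rangle\\
&=-\gamma+O(1/t_i).
\end{align*}
By the chain rule,
\[
\frac{LM_S}{M_S}=\sum_{i\in S}\lambda_iL\log t_i+\sum_{i,j\in S}\lambda_i\lambda_jG_{ij}
=\Lambda_S+O\Big(\sum_{i\in S}\frac1{t_i}\Big).
\]
By Lemma~\ref{Lem:Local}, the expansion~\eqref{Eq:Taylor} applies to $M_S$ with $A=CM_S(\bar y)$. To finish, note that for every $\eps'>0$ there is $C$ with $1/t\le\eps'+Ct^{-\lambda_i}$ for all $t\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Lyap}: Lyapunov functions}

\begin{proof}
Let $W=\sum_{S\in\mathcal S}K^{-|S|}M_S$. Apply Lemma~\ref{Lem:Drift} with $\eps/3$ and collect terms:
\[
QW\le\sum_{S\in\mathcal S}\big(1+h(\Lambda_S+\eps/3+CN/K)\big)K^{-|S|}M_S .
\]
Choosing $K\ge3CN/\eps$ proves the first bound, with $\eps/3$ to spare. If all $\lambda_i<\gamma$, then $\Lambda_S<0$ for $S\ne\emptyset$, while $M_\emptyset=1$. After decreasing $\eps$ if necessary, we obtain the second bound.

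In the last case, $\max_{|S|\le j}M_S=\Pi_j^\lambda$ because all $t_i\ge1$. If $j\le k$, then Lemma~\ref{Lem:Geom}(b) gives
\[
JW\le C\,\E\big[(1+|z|)^{j\lambda};\ \sqrt{2h}\,|z|>\eta\big]\,W\le e^{-c/h}W .
\]
Since $PW\le QW+JW$, both bounds carry over to $P$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Ergodic}: Ergodicity uniformly in the step size}

\begin{proof}
Let $\ell=\lceil1/h\rceil$. We first show that
\begin{equation}\label{Eq:KL}
\mathrm{KL}(\delta_yP^\ell\,\|\,\delta_{y'}P^\ell)\le C|y-y'|^2 .
\end{equation}
We use a coupling with a shift, following \citet{W11} and \citet{AlC23}. Write a step of $P$ as
\[
\Phi(y,\zeta)=y-hg(y)+\sqrt{2h}\sum_i\zeta_it_i(y)u_i,\qquad\zeta\sim\N(0,I_N).
\]
The $t_i$ are Lipschitz. So is $g=(\gamma-1)y+\nabla U(x)$, since $H\succeq cI$. Start from $Y_0=y$ and $Z_0=y'$, and let $Y_{j+1}=\Phi(Y_j,\zeta^{j})$ with independent noises $\zeta^j$. With $\Delta_j=Y_j-Z_j$, define
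\[
Z_{j+1}=\Phi(Z_j,\zeta^{j})+\frac{\Delta_j}{\ell-j}\quad(j\le\ell-2),\qquad Z_\ell=Y_\ell .
\]
For $j\le\ell-2$ we have $\E|\Delta_{j+1}|^2\le(1+Ch)(1-\frac1{\ell-j})^2\,\E|\Delta_j|^2$. Hence
\[
\E|\Delta_j|^2\le C\Big(\frac{\ell-j}\ell\Big)^2|y-y'|^2,\qquad j\le\ell-1 .
\]

Given the past, the law of $Z_{j+1}$ has KL divergence at most $C|\Delta_j|^2/(h(\ell-j)^2)$ from $P(Z_j,\cdot)$. For $j\le\ell-2$, this holds because the two Gaussians have the same covariance $2hH(Z_j)\succeq chI$. For $j=\ell-1$, the difference of the means contributes at most $C|\Delta_j|^2/h$. The eigenvalues $r$ of $H(Z_j)^{-1}H(Y_j)$ lie between $(1+C|\Delta_j|)^{-2}$ and $(1+C|\Delta_j|)^{2}$, since the $t_i$ are Lipschitz and at least $1$. So each eigenvalue contributes at most
\[
r-1-\log r\le(r^{1/2}-r^{-1/2})^2\le C|\Delta_j|^2 .
\]
Sum over $j$. The chain rule, convexity and data processing for KL divergence give~\eqref{Eq:KL}.

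By the Bretagnolle--Huber inequality, the two laws in~\eqref{Eq:KL} have common mass at least $\frac12e^{-C|y-y'|^2}$. Replacing $P$ by $Q$ reduces this by at most $2\ell\omega_h$, which tends to zero.

We finish with Harris' argument in the form of \citet{HM11}. Let $\mathsf K$ be $P^\ell$ or $Q^\ell$. Lemma~\ref{Lem:Lyap} gives $W\asymp V$ with $\mathsf KW\le\beta W+B$, where $\beta<1$ and $B>0$ are independent of $h$. Put $\Sigma=W(y)+W(y')$. The set $\{\Sigma\le4B/(1-\beta)\}$ is bounded. So on this set, $\mathsf K(y,\cdot)$ and $\mathsf K(y',\cdot)$ have common mass at least some $a>0$ independent of $h$.

Let $b=a/(2B)$, and consider the distance $(2+b\Sigma)\mathbf 1\{y\ne y'\}$. Under a maximal coupling, its expectation after one step of $\mathsf K$ is at most $2-a+b\beta\Sigma$ on the set above, and at most $2+b\frac{1+\beta}2\Sigma$ off that set. In both cases the distance contracts by a factor less than one that is independent of $h$, $y$ and $y'$. Iterating gives the stated bound when $\ell$ divides $n$. The remaining steps do not increase total variation.

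Applying the bound to $\xi=\delta_yP^j-\delta_y$ shows that $\delta_yP^n$ is Cauchy in total variation. Applying it to $\delta_y-\delta_{y'}$ shows that the limit does not depend on $y$. The limit is therefore the unique stationary distribution. The same argument applies to $Q$.
\end{proof}

\section{Examples: Normal Fans and Critical Orders}\label{App:Examples}

\paragraph{Zonotopes.}
We show that $\theta=1$ if and only if $\X$ has the normal fan of a zonotope. The normal fans of zonotopes are the fans of central hyperplane arrangements \citep[Section~7.3]{Zi95}. In such a fan the span of each cone is a union of cones, so no cone is expanding.

Conversely, suppose no cone is expanding. The span of each cone of size $d-1$ then lies in the union of the cones of size at most $d-1$. So this union is a union of hyperplanes. The components of its complement are the interiors of the maximal cones, and hence the fan is that of an arrangement.

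If $\theta=1$, then $k=d$ and $q_{d/k}=\infty$. If $\theta>1$, then $q_\theta<\infty$. This proves Corollary~\ref{Cor:Main}(a).

\paragraph{Generic polytopes.}
Suppose every $d$ of the normals are linearly independent. Let $\sigma$ be the cone whose relative interior contains $-u_i$. Then $i\notin\sigma$, and the normals indexed by $\sigma\cup\{i\}$ are linearly dependent. So $|\sigma|=d$, and every facet is opposite a vertex. Whenever some facet is opposite a vertex we have $q_{d/k}=q_\theta=q_d$, which proves Corollary~\ref{Cor:Main}(b).

\paragraph{Other cases.}
If $k=d-1$, then $\theta=d/k$ automatically. This determines the critical order for all polygons and for all centrally symmetric simple polytopes in $\R^3$. The regular dodecahedron is centrally symmetric and has pentagonal faces, which a zonotope cannot have, so $k=2$.

The $120$-cell also has pentagonal faces. Its normal fan consists of the cones over the faces of the $600$-cell, whose edges form planar decagons centered at the origin \citep{Co73}. So no cone of size at most two is expanding, and $k=3$. For $\gamma=1$ we obtain the following critical orders.

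\begin{center}
\begin{tabular}{lccc}
\hline
Polytope & $k$ & $\theta$ & Critical order\\
\hline
Simplex or generic simple polytope & $1$ & $d$ & $1+\frac1{2d-2}$\\
Polygon with an edge parallel to no other & $1$ & $2$ & $3/2$\\
Regular dodecahedron & $2$ & $3/2$ & $2$\\
Regular $120$-cell & $3$ & $4/3$ & $5/2$\\
Cube or permutohedron & $d$ & $1$ & $\infty$\\
\hline
\end{tabular}
\end{center}

\end{document}
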